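# Policy Errors of Interpolated Dynamic Programming as the Discount Factor Tends to One

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In strongly concave growth models, the standard bound for the policy computed by linear interpolation on a mesh of size $h$ is of order $h/\sqrt{1-\beta}$. We ask whether the singularity at $\beta=1$ is real, and find that this depends on the mesh. Suppose that the model is smooth, optimal choices are uniformly interior, and $h$ is below a threshold set by the curvature, Lipschitz and interiority bounds. If the shocks are interpolated in the same way at all capital stocks, as on tensor grids, the policy error is at most $h$ times a constant that does not depend on $\beta$. For deterministic models with condition number $\kappa$, the horizon $1/(1-\beta)$ is replaced by $\min\{\sqrt\kappa,1/(1-\beta)\}$. The resulting bound is sharp in order with two capital goods, and with one capital good the horizon disappears altogether. On general triangulations the singularity is real, even in a linear-quadratic model whose value function has bounded curvature.

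## 1. Introduction

Value iteration with linear interpolation is one of the few methods for economic dynamic programs that come with a priori error bounds. For strongly concave growth models, Santos and Vigo (1995) [see also Santos and Vigo-Aguiar (1998)] proved that the computed value and policy functions satisfy, at the nodes,

$$|W-W^h|\le\frac{\gamma}{2(1-\beta)}h^2,\qquad |g-g^h|\le\Big(\frac{2\gamma}{\alpha(1-\beta)}\Big)^{1/2}h. \tag{1.1}$$

Here $\gamma=\|D^2W\|$ and $\alpha$ is the concavity modulus of the return function. Both constants diverge at $\beta=1$. Yet when these authors raise $\beta$ from 0.95 to 0.99, the policy error on their finest grids stays at $3.6\times10^{-4}$ in their first example, and moves from $8.9\times10^{-3}$ to $8.7\times10^{-3}$ in the second. They also treat simplicial and rectangular subdivisions as interchangeable, as indeed they are for orders of convergence in $h$.

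In this paper we ask whether patience really degrades the computed policy, and we show that the type of subdivision matters for the answer. We keep the smoothness and concavity hypotheses of that paper and use a uniform version of its interiority hypothesis. Let $L$ bound the curvature of the return function in current capital, and let $\kappa=L/\alpha$. In deterministic models $\gamma\le L$, so (1.1) gives the constant $(2\kappa/(1-\beta))^{1/2}$. For small $h$ we obtain the following results.

(a) If the interpolation of the shocks does not depend on capital, the policy error is at most $h$ times a constant independent of $\beta$. In the deterministic case this constant is $82(\kappa\tau)^{1/2}\le82\kappa^{3/4}$, where $\tau=\min\{\sqrt\kappa,1/(1-\beta)\}$ (Theorem 3.2).

(b) With two capital goods the order $(\kappa\tau)^{1/2}$ is attained, for every large $\kappa$ and every $\beta\ge1/2$ (Proposition 4.1).

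(c) With one capital good the constant improves to $6\sqrt\kappa$. This holds in deterministic models, and on product grids when the shadow price of capital is affine in the shock (Theorem 3.3).

(d) On general triangulations no bound of type (a) holds. Interpolation then lets the planner choose, through investment, how the shock is rounded (Propositions 4.2 and 4.3).

Later bounds do not settle the question. Maldonado and Svaiter (2007) and Li (2015) bound the policy error by the square root of the value error, which carries the factor $1/(1-\beta)$. Santos (2000) gives a posteriori bounds from Euler residuals, with constants that depend on discounting and curvature. Romero et al. (2026) study the computed feedback within a few cells of a steady state, for a fixed discount factor.

Horizon-uniform sensitivity estimates are known for smooth perturbations of control problems [e.g., Na and Anitescu (2020) and Huang and Song (2026)]. They do not cover interpolation, which creates kinks, can destroy concavity, and adds noise. To our knowledge, (a) is the first a priori policy bound for this scheme that is uniform in $\beta$.

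Several of our tools are borrowed. The reading of interpolation weights as lotteries is standard [cf., Gordon (1995)]. Value losses come from turnpike theory [Cass and Shell (1976), McKenzie (1976)], and Nishimura and Stachurski (2007) use coupling to study vanishing discount rates. The cutoff in our main proof is modelled on the Caccioppoli inequality for minimizers [Giaquinta and Giusti (1982)], and the length scale $\sqrt\kappa$ is familiar from Demko, Moss and Smith (1984). Bray (2019) exploits the fact that functions of the exogenous state alone do not affect the policy.

Section 2 sets out the model. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 concludes.

## 2. The Model and Preliminary Considerations

The state space is $S=K\times Z$, where $K\subset R^l$ and $Z\subset R^m$ are compact convex polytopes. The deterministic case is $m=0$. Shocks follow $z_t=\varphi(z_{t-1},\varepsilon_t)$ with i.i.d. innovations. Given a technology $\Omega\subset K\times K\times Z$, a return function $v$ and $0<\beta<1$, let

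$$TV(k,z)=\max_{k':(k,k',z)\in\Omega}\ v(k,k',z)+\beta E\,V(k',\varphi(z,\varepsilon)).$$

The value function $W$ is the fixed point of $T$, and the policy $g$ is the maximizer for $V=W$. Write $v_z=v(\cdot,\cdot,z)$, and let $\Omega_z$ be the section of $\Omega$ at $z$. Vector norms are Euclidean.

ASSUMPTION 1: *The set $\Omega$ is closed, each $\Omega_z$ is convex, and the set of feasible $k'$ is non-empty and continuous in $(k,z)$. Two shock paths with the same innovations satisfy $|z_t-\bar z_t|\le C|z_0-\bar z_0|$ for all $t\ge0$.*

ASSUMPTION 2: *The function $v$ is continuous and each $v_z$ is $C^2$ on $\Omega_z$. There are constants $0<\alpha\le L$ and $G\ge0$ such that $v_z+\frac\alpha2|k'|^2$ is concave, $\|D_{11}v\|\le L$, and $|Dv_z-Dv_{\bar z}|\le G|z-\bar z|$ on $\Omega_z\cap\Omega_{\bar z}$.*

ASSUMPTION 3: *There is $\delta>0$ such that $(\bar k,k',\bar z)\in\Omega$ whenever $(k,z),(\bar k,\bar z)\in S$ and each of $|\bar k-k|$, $|\bar z-z|$, $|k'-g(k,z)|$ is at most $\delta$.*

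Let $K_\delta$ be the set of points whose closed $\delta$-ball lies in $K$. Then $g$ takes values in $K_\delta$, and

$$(a+e,\ g(a,z)+e')\in\Omega_z\quad\text{for } a\in K_\delta\text{ and } |e|,|e'|\le\delta. \tag{2.1}$$

Define the shadow price $p(k,z)=D_1v(k,g(k,z),z)$. It is standard [cf., Stokey and Lucas (1989)] that $W(\cdot,z)$ is concave, that $D_1W=p$ in the interior of $K$, and that

$$D_2v(k,g(k,z),z)+\beta E\,p(g(k,z),\varphi(z,\varepsilon))=0. \tag{2.2}$$

The *value loss* at $(a,z)$ is the function

$$B(X)=v_z(P)+Dv_z(P)\cdot(X-P)-v_z(X),\qquad P=(a,g(a,z)),\quad X\in\Omega_z.$$

It is convex, vanishes at $P$, and satisfies $B(k,k')\ge\frac\alpha2|k'-g(a,z)|^2$ and $\|D_{11}B\|\le L$.

An *interpolation rule* of mesh size $h$ consists of finitely many nodes $s^j\in S$ and continuous weights $\lambda_j\ge0$. We require $\sum_j\lambda_j(s)=1$, $\sum_j\lambda_j(s)s^j=s$, and $\lambda_j(s)=0$ when $|s-s^j|>h$. Simplicial and multilinear interpolation are both of this form. The weights define a lottery over nodes with mean $s$.

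Put $IV=\sum_j\lambda_jV(s^j)$. The computed value function $W^h$ is the fixed point of the contraction $T^h=IT$. The computed policy $g^h$ is any selection of maximizers in $TW^h$, and $\|g^h-g\|$ denotes the supremum over $S$.

We say that a rule *respects exogeneity* if the law of the shock coordinate in the lottery at $(k,z)$ does not depend on $k$. This is automatic for $m=0$. It holds for the product of a rule on $K$ and a rule on $Z$. It also holds for the Kuhn triangulation of a tensor grid, whose lottery rounds up each coordinate when its fractional position exceeds a common uniform variable.

## 3. Theoretical Results

Throughout, $\kappa=L/\alpha$ and $\tau=\min\{\sqrt\kappa,1/(1-\beta)\}$.

### 3.1. Dependence of Prices on the Shock

The constant $\gamma$ in (1.1) includes $D_{22}W$, which can diverge when both $\beta$ and the persistence of the shocks approach one. We shall need only the Lipschitz constant $H$ of $p$ with respect to $z$, with $H=0$ if $m=0$. The following estimate is proved in the Appendix.

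LEMMA 3.1: *Under Assumptions (1)-(3), $H\le5CG\kappa^{3/4}$.*

### 3.2. Accuracy Estimates

THEOREM 3.2: *Let Assumptions (1)-(3) hold and let the rule respect exogeneity. Put $\mu=\kappa+H^2/\alpha^2$. If $h\sqrt\mu\le\delta/300$, then*

$$\|g^h-g\|\le82\,(\mu\tau)^{1/2}h.$$

*In particular, the constant is bounded in terms of $\alpha,L,C,G$ alone, and is at most $82\kappa^{3/4}$ in deterministic models.*

PROOF: We compare the computed path with a competitor that starts on the true path and then merges with the computed one. After the merger both face the same lotteries, so the remaining interpolation errors cancel.

*Step 1: The paths.* Fix $(k_0,z_0)\in S$ and set $a_0=x_0=y_0=k_0$, $\zeta_0=z_0$. For $t\ge0$ let

$$a_{t+1}=g(a_t,\zeta_t),\qquad \hat y_{t+1}=g^h(y_t,\zeta_t),\qquad z_{t+1}=\varphi(\zeta_t,\varepsilon_{t+1}),$$

and draw $(y_{t+1},\zeta_{t+1})$ from the lottery at $(\hat y_{t+1},z_{t+1})$. Put $d_t=\hat y_t-a_t$. We must bound $|d_1|$.

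Call a date $t\ge1$ *near* if $|d_t|$ and $|d_{t+1}|$ are at most $\delta/4$, and *far* otherwise. Let $n_t$ be the number of near dates before $t$. Note that $n_{t+1}$ is known at date $t$.

Let $N=\lceil20\sqrt\kappa\rceil\le21\sqrt\kappa$ and $q=1-1/N$. Take an integer variable $\sigma\ge0$, independent of these paths, with $\Pr(\sigma\ge n)=q^n$. Define

$$w_t=\min\Big\{1,\Big(1-\frac{n_t-\sigma}{N}\Big)_+\Big\},\qquad t\ge1.$$

Thus $w_1=1$, and $w_t$ is a multiple of $1/N$. It falls by at most $1/N$ at a near date and is unchanged at a far date. Since $q^{N-1}>1/3$, averaging over $\sigma$ alone gives

$$E_\sigma w_{t+1}\ge q^{n_t+1},\qquad \Pr\nolimits_\sigma(w_t>0)\le q^{n_t-N+1}\le3q^{n_t}. \tag{3.1}$$

The competitor chooses $\hat x_t=\hat y_t-w_td_t$. Its realized stock $x_t$ is drawn from the lottery at $(\hat x_t,z_t)$, conditioned on the shock coordinate being $\zeta_t$. When $w_t=0$ we take $x_t=y_t$. Because the rule respects exogeneity, $(x_t,\zeta_t)$ has exactly the law of the lottery at $(\hat x_t,z_t)$, given the past, $\sigma$ and $\varepsilon_t$.

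Write $P_t=(a_t,a_{t+1})$, $Y_t=(y_t,\hat y_{t+1})$ and $X_t=(x_t,\hat x_{t+1})$. Let $B_t$ be the value loss at $(a_t,\zeta_t)$.

*Step 2: Feasibility and value losses.* At date 0 we have $X_0=P_0$. If $t\ge1$ and $w_t=0$, then $X_t=Y_t$. Suppose that $t\ge1$ and $w_t>0$. Put $M_t=w_{t+1}P_t+(1-w_{t+1})Y_t$. Then $X_t=M_t+(e_t,0)$, where

$$e_t=(x_t-\hat x_t)-(1-w_{t+1})(y_t-\hat y_t)-(w_t-w_{t+1})d_t.$$

Hence $|e_t|\le2h+|d_t|/N$, and $|e_t|\le2h$ at far dates.

We claim that $M_t+(e,0)\in\Omega_{\zeta_t}$ whenever $|e|\le7|e_t|$. At a near date, each component of this point is within $\delta/4+15h+7\delta/(4N)<\delta$ of the corresponding component of $P_t$, so (2.1) applies. At a far date, $w_{t+1}\ge1/N$ and $|e|\le14h\le\delta/N$. The point is then a convex combination of the feasible points $Y_t$ and $P_t+(e/w_{t+1},0)$. In particular, the competitor is always feasible.

The function $f(s)=B_t(M_t+s(e_t,0))$ is non-negative on $[-7,1]$, and $f''\le L|e_t|^2$. From $f(-7)\ge0$ we get $f'(0)\le f(0)/7+\frac72L|e_t|^2$. Therefore $f(1)\le\frac87f(0)+4L|e_t|^2$. By convexity, $f(0)\le(1-w_{t+1})B_t(Y_t)$. So for all $t\ge1$,

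$$B_t(Y_t)-B_t(X_t)\ge w_{t+1}B_t(Y_t)-\mathbf 1_{\{w_t>0\}}\Big[\frac17B_t(Y_t)+\frac{8L}{N^2}|d_t|^2+32Lh^2\Big].$$

Let $\pi_t=\beta^tq^{n_t}$. We average over $\sigma$ with (3.1), using $q-\frac37\ge\frac12$, $24L/N^2\le\alpha/16$ and $B_t(Y_t)\ge\frac\alpha2|d_{t+1}|^2$. This gives

$$E\sum_{t\ge0}\beta^t[B_t(Y_t)-B_t(X_t)]\ge\frac\alpha2|d_1|^2+E\sum_{t\ge1}\pi_t\Big[\frac\alpha4|d_{t+1}|^2-\frac\alpha{16}|d_t|^2-96Lh^2\Big]. \tag{3.2}$$

*Step 3: Optimality of the computed path.* Let $U=TW^h$, so that $W^h=IU$. Then

$$U(x_t,\zeta_t)\ge v(X_t,\zeta_t)+\beta E_tU(x_{t+1},\zeta_{t+1}),$$

and the same relation holds with equality along the computed path. Both paths start at the same state, so $E\sum_t\beta^t[v(Y_t,\zeta_t)-v(X_t,\zeta_t)]\ge0$. Thus the left side of (3.2) is at most $E\sum_t\beta^tDv_{\zeta_t}(P_t)\cdot(Y_t-X_t)$.

By (2.2), and because the lotteries preserve means, this last sum equals

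$$E\sum_{t\ge1}\beta^t\,[p(a_t,\zeta_t)-p(a_t,z_t)]\cdot(y_t-x_t). \tag{3.3}$$

Now $|\zeta_t-z_t|\le h$ and $|y_t-x_t|\le\mathbf 1_{\{w_t>0\}}(|d_t|+2h)$. By (3.1), expression (3.3) is at most

$$E\sum_{t\ge1}\pi_t\,3Hh(|d_t|+2h)\le E\sum_{t\ge1}\pi_t\Big[\frac\alpha{16}|d_t|^2+\Big(\frac{36H^2}\alpha+6H\Big)h^2\Big].$$

Put $\eta=100\alpha\mu h^2$. Since $6H\le3L+3H^2/\alpha$, we obtain

$$\frac\alpha2|d_1|^2+\frac\alpha4E\sum_{t\ge1}\pi_t|d_{t+1}|^2\le\frac\alpha8E\sum_{t\ge1}\pi_t|d_t|^2+\eta\,E\sum_{t\ge1}\pi_t. \tag{3.4}$$

*Step 4: Absorption.* The hypothesis on $h$ gives $\eta\le\alpha\delta^2/256$. Hence $\eta\le\frac\alpha{16}(|d_t|^2+|d_{t+1}|^2)$ at every far date. Since $\pi_t$ decreases,

$$\sum_{t\ge1}\pi_t|d_t|^2\le|d_1|^2+\sum_{t\ge1}\pi_t|d_{t+1}|^2.$$

All these sums are finite, so (3.4) yields

$$\frac{5\alpha}{16}|d_1|^2\le\eta\,E\sum_{t\text{ near}}\pi_t\le\eta\sum_{n\ge0}(\beta q)^n\le\eta\min\Big\{N,\frac1{1-\beta}\Big\}\le21\eta\tau.$$

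Therefore $|d_1|^2\le6720\,\mu\tau h^2$. This proves the theorem.

With one capital good, the lotteries move along the line that joins the two paths. This allows a better estimate, by a different argument.

THEOREM 3.3: *Let Assumptions (1)-(3) hold with $l=1$, and suppose that $m=0$ or that $p(k,\cdot)$ is affine for each $k$. Let the rule be the product of linear interpolation on a grid of $K$, with spacing at most $h_k\le\delta/4$, and any rule on $Z$. Then*

$$\|g^h-g\|\le6\sqrt\kappa\,h_k.$$

PROOF: Let $A=12Lh_k^2$ and $\psi(\chi)=\chi^{-1}-\chi^2$. Let $\mathcal C$ be the set of continuous functions $V$ such that

$$V(y,z)-V(x,z)-p(a,z)(y-x)\le A\psi(\chi),\qquad x=\chi y+(1-\chi)a, \tag{3.5}$$

for all $a\in K_\delta$, $y\in K$, $z\in Z$ and $0<\chi\le1$. This set is closed, and it contains $W$ by concavity. We show that $T^h$ maps $\mathcal C$ into itself. Let $V\in\mathcal C$ and $U=TV$.

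*Step 1: Maximization.* If $x=\chi y+(1-\chi)(a+e)$ with $|e|\le\delta$, we claim that

$$U(y,z)-U(x,z)-p(a,z)(y-x)\le A\psi(\chi)+\tfrac12(1-\chi)Le^2. \tag{3.6}$$

Let $y'$ attain $U(y,z)$, and put $a'=g(a,z)$ and $x'=\chi y'+(1-\chi)a'$. The pair $(x,x')$ is a convex combination of $(y,y')$ and $(a+e,a')$, so it is feasible. The value loss at $(a,z)$ satisfies $B(x,x')\le B(y,y')+\frac12(1-\chi)Le^2$.

Write $z'=\varphi(z,\varepsilon)$. By (2.2), the left side of (3.6) is at most

$$B(x,x')-B(y,y')+\beta E[V(y',z')-V(x',z')-p(a',z')(y'-x')].$$

Now (3.6) follows from (3.5).

*Step 2: Interpolation.* Fix $z$. We verify (3.5) for the linear interpolant of $U(\cdot,z)$. By symmetry we may assume $a<x<y$.

For fixed $a$ and $x$, the right side of (3.5) is $A(t-t^{-2})$ with $t=(y-a)/(x-a)$, which is concave in $y$. The left side is affine in $y$ between grid points, and both sides vanish at $y=x$. So it suffices to treat the case in which $y$ is a grid point.

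Let $\tilde x\le y$ be the outcome of the lottery at $x$. Put $d=y-a$ and $r=h_k/d$. Define $s>0$ by $s(\chi+s)=12r^2$, so that $s\le\sqrt{12}\,r\le\chi+s$. Take $e=-sd$, which satisfies $|e|\le\delta$. Define $\tilde\chi$ by $\tilde x=\tilde\chi y+(1-\tilde\chi)(a+e)$. Then

$$\bar\chi:=E\tilde\chi=\frac{\chi+s}{1+s},\qquad|\tilde\chi-\bar\chi|\le\frac r{1+s}\le\frac{\bar\chi}2,\qquad\tilde\chi\le1.$$

By (3.6), the left side of (3.5) for the interpolant is at most $A\,E\psi(\tilde\chi)+\frac12(1-\bar\chi)Le^2$. Let $\Delta=s(1-\bar\chi)/\bar\chi^2$. First,

$$\tfrac12(1-\bar\chi)Le^2=\frac{As(1-\bar\chi)}{2(\chi+s)}\le\frac{A\Delta}2.$$

Second,

$$E\psi(\tilde\chi)-\psi(\bar\chi)=E\Big[(\tilde\chi-\bar\chi)^2\,\frac{1-\bar\chi^2\tilde\chi}{\bar\chi^2\tilde\chi}\Big]\le\frac{r^2}{(1+s)^2}\cdot\frac{2(1-\bar\chi^3)}{\bar\chi^3}\le\frac{6r^2(1-\bar\chi)}{(1+s)^2\bar\chi^3}\le\frac\Delta2.$$

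Third, $\bar\chi-\chi=s(1-\bar\chi)$ and $\psi'\le-\bar\chi^{-2}$ on $(0,\bar\chi]$, so $\psi(\bar\chi)\le\psi(\chi)-\Delta$. These three inequalities give (3.5).

Interpolation in $z$ takes convex combinations and reproduces $p(a,\cdot)$, so it also preserves (3.5). Hence $T^h\mathcal C\subset\mathcal C$, and $W^h\in\mathcal C$.

*Step 3: The policy.* Fix $(k,z)$, and let $a=g(k,z)$, $y=g^h(k,z)$ and $x=\chi y+(1-\chi)a$. Let $B$ be the value loss at $(k,z)$. The optimality of $y$, together with (2.2) and (3.5), gives $B(k,y)-B(k,x)\le A\psi(\chi)$.

The function $B(k,\cdot)-\frac\alpha2(\cdot-a)^2$ is convex and minimized at $a$. Therefore $\frac\alpha2(1-\chi^2)(y-a)^2\le A\psi(\chi)$. Dividing by $1-\chi$ and letting $\chi\uparrow1$, we find $\alpha(y-a)^2\le3A=36Lh_k^2$. The proof is complete.

REMARKS:

1. In the first two examples of Santos and Vigo (1995), with consumption bounded away from zero, $p$ is proportional to $1/k$ and independent of $z$. Both theorems therefore apply on fine rectangular grids, in agreement with the flat policy errors quoted above. The constant of Theorem 3.3 is smaller than $(2\kappa/(1-\beta))^{1/2}$ once $\beta>17/18$. We have not tried to optimize the numerical factors.

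2. Consider a product rule, with mesh sizes $h_k$ and $h_z$, and let $r_z$ be the largest error in interpolating $p(k,\cdot)$. In (3.3) we may first replace $y_t-x_t$ by its conditional mean $w_td_t$, and then average over $\zeta_t$. This bounds (3.3) by $3E\sum_t\pi_tr_z|d_t|$. Hence Theorem 3.2 holds with $\mu h^2$ replaced by $\kappa h_k^2+r_z^2/\alpha^2$, in both hypothesis and conclusion. If $p$ has bounded second derivatives in $z$, the policy error is $O(h_k+h_z^2)$. For the policy, then, a shock grid with $h_z$ of order $\sqrt{h_k}$ is enough. This qualifies the advice in favor of balanced grids in Remark 5 of Santos and Vigo (1995).

## 4. An Analysis of Some Model Economies

The first example shows that Theorem 3.2 has the right order. The other two show that its hypothesis on the rule cannot be dropped. All triangulations below are built from a fixed finite list of shapes, so they are shape-regular.

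**Example 1.** *A Deterministic Model with Two Capital Goods.*

PROPOSITION 4.1: *There is an absolute constant $c_*>0$ with the following property. For every $\kappa\ge12000$ and $\beta\in[1/2,1)$, there is a model with $l=2$, $m=0$ and $L/\alpha=\kappa$ that satisfies Assumptions (1)-(3), and there are triangulations of arbitrarily small mesh size, such that $\|g^h-g\|\ge c_*(\kappa\tau)^{1/2}h$.*

PROOF: *The model.* Let

$$n=\lfloor(\kappa/12000)^{1/2}\rfloor,\qquad\Lambda=1200n^2,\qquad j=\lfloor\min\{n,1/(1-\beta)\}^{1/2}\rfloor.$$

Write $k=(b,c)$. For integers $R>2$ and $1/b_*\ge8$, put $K=[-b_*,b_*]\times[-2,R]$, and let $\Omega$ impose only $|c'|\le2$. Choose smooth functions $f,\theta,\sigma$ of $c$ such that:

- $0\le f\le1$, with $f=0$ on $[-2,2]$ and $f(R)=1$;
- $1\le\theta\le\Lambda$, with $\theta=\Lambda$ on $[-2,2]$ and $\theta(R)=1$;
- $0\le\sigma\le1$, with $\sigma=1$ for $c\le1/4$ and $\sigma=1/j$ for $c\ge3/4$.

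The one-period cost is

$$-v=b^2+\theta(c)(b'-\sigma(c)b)^2+\Lambda\big[c^2-\beta c'^2+2(c'-f(c))^2\big].$$

For large $R$ we can make $f'$ and $f''$ as small as we wish. The Hessian of the bracket is then close to $\mathrm{diag}(2,4-2\beta)$. The Hessian of the first two terms in $(b,b')$ has eigenvalues in $[2/3,\,2+4\Lambda]$, and their other second derivatives are $O(b_*)$. Taking $R$ large and then $b_*$ small, the eigenvalues of $-D^2v$ lie in $[1/2,5\Lambda]$. So we may take $\alpha=1/2$ and $L=\kappa/2$.

The discounted cost of a path equals

$$\Lambda c_0^2+\sum_{t\ge0}\beta^t\big[b_t^2+\theta(c_t)(b_{t+1}-\sigma(c_t)b_t)^2+2\Lambda(c_{t+1}-f(c_t))^2\big].$$

Comparison with the path that continues $(0,f(c_0)),(0,0),(0,0),\dots$ shows that the optimal $c_1$ is within $b_*$ of $f(c_0)$. It also shows that $g(0,R)=(0,1)$.

Given the optimal $c_t$, the $b_t$ solve a scalar linear-quadratic problem whose cost-to-go at each date is at least $b_t^2$. Hence $|b_1|\le\Lambda|b_0|/(\Lambda+\beta)$, and Assumption 3 holds.

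*The mesh.* Let $u=b_*/i$ for a large integer $i$, and put $\bar b=nu$. Nodes lie on the columns $b\in u\mathbb Z$. In columns with $b\ge\bar b$ they are at $c\in u\mathbb Z$. In the other columns they are at $c\in u(\mathbb Z+\frac12)$ and at the two endpoints. Triangulate the strips between adjacent columns with $h\le\sqrt2u$.

By Theorem 3.2 we may take $u$ so small that $\|g^h-g\|+h\le1/8$ and $j\bar b\le b_*$.

*The computed path.* Start at $(0,R)$. Denote the computed choices by $(\hat b_t,\hat c_t)$ and the lottery outcomes by $(b_t,c_t)$. Then $|c_1-1|\le1/4$, and $|c_t|\le1/4$ for $t\ge2$. The expected cost, net of $\Lambda R^2+\beta^2\bar b^2/(1-\beta)$, is

$$J=E\sum_{t\ge0}\beta^t\Big[b_t^2+\theta(c_t)(\hat b_{t+1}-\sigma(c_t)b_t)^2+2\Lambda(\hat c_{t+1}-f(c_t))^2+\beta\Lambda(c_{t+1}-\hat c_{t+1})^2\Big]-\frac{\beta^2\bar b^2}{1-\beta}.$$

The path $(0,R),(j\bar b,1),(\bar b,0),(\bar b,0),\dots$ consists of nodes. Comparison with it gives $J\le2j^2\bar b^2$.

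For $t\ge1$, the last two terms in the bracket have expectation at least $\beta\Lambda Ec_{t+1}^2$. This is at least $300\beta\bar b^2\Pr(b_{t+1}<\bar b)$, since $|c|\ge u/2$ at all nodes with $b<\bar b$. Hence

$$J\ge\beta\Lambda E(\hat b_2-b_1/j)^2+E\sum_{t\ge2}\beta^t\ell_t,\qquad \ell_t=b_t^2-\bar b^2+300\bar b^2\mathbf 1_{\{b_t<\bar b\}}+\Lambda(\hat b_{t+1}-b_t)^2.$$

Let $\phi(b)=32j^2\bar b(\bar b-b)_+$. This function is convex, and its Lipschitz constant $\nu$ satisfies $\nu^2/(4\Lambda)\le\bar b^2/4$, because $j^2\le n$. So for any number $x$,

$$\Lambda(\hat b_{t+1}-x)^2+\beta E_t\phi(b_{t+1})\ge\beta\phi(x)-\bar b^2/4. \tag{4.1}$$

We claim that $\ell_t+\beta E_t\phi(b_{t+1})\ge\phi(b_t)$. This is clear if $b_t\ge\bar b$. Otherwise it follows from (4.1) and from

$$(1-\beta)\phi(b)\le32\bar b(\bar b-b)\le b^2+288\bar b^2\qquad(b<\bar b).$$

Summing gives $E\sum_{t\ge2}\beta^t\ell_t\ge\beta^2E\phi(b_2)$. Applying (4.1) at $t=1$, and then Jensen's inequality,

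$$J\ge\beta^2E\phi(b_1/j)-\bar b^2/4\ge\tfrac14\phi(\hat b_1/j)-\bar b^2/4.$$

If $\hat b_1\le j\bar b/2$, the right side exceeds $2j^2\bar b^2$, which is impossible. Thus the error at the node $(0,R)$ exceeds $jnu/2$. This is at least $c_*(\kappa\tau)^{1/2}h$ for an absolute $c_*>0$, as claimed.

In particular, the factor $(1-\beta)^{-1/2}$ in (1.1) is needed as long as $1/(1-\beta)\le\sqrt\kappa$. Beyond that point, further patience does not increase the order of the worst-case error in deterministic models.

**Example 2.** *Persistent Shocks on a Locally Refined Mesh.* Let $K=Z=[-1,1]$, $\Omega=K\times K\times Z$ and $v=-k^2-k'^2-z^2$. Let $z'=\rho z+\varepsilon$, where $\rho=1-1/n$ for an integer $n$ and $\varepsilon$ is uniform on $[-1/n,1/n]$. Then $g\equiv0$, $\kappa=1$, $H=0$ and $\delta=1$. On product grids, Theorem 3.3 bounds the policy error by $6h_k$.

PROPOSITION 4.2: *In Example 2, suppose that $1-\beta\rho^2\le1/576$. Then there are triangulations of arbitrarily small mesh size for which, at every state,*

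$$|g^h-g|\ge\frac{h}{17\sqrt{1-\beta\rho^2}}.$$

PROOF: Let $D=1/(1-\beta\rho^2)$, so that $W=-k^2-Dz^2+\text{constant}$. Let $u=1/(ni)$ for a large integer $i$, and put $\bar k=u\lfloor\sqrt D/6\rfloor$.

Use the columns $k\in u\mathbb Z$. Their nodes are at $z\in u\mathbb Z$ when $k<\bar k$, and at $z\in\frac u2\mathbb Z$ when $k\ge\bar k$. Cut rectangular cells along a diagonal, and cut the squares of the transitional strip into three triangles. Do this periodically in $z$, with period $u$. Then $h=\sqrt2u$.

The variance of the shock coordinate in the lottery at $(k',z')$ is $u$-periodic in $z'$. As $z'$ is uniform over a whole number of periods, the expected variance $\omega(k')$ does not depend on $z$. It equals $u^2/6$ for $k'\le\bar k-u$, and $u^2/24$ for $k'\ge\bar k$.

It follows that $T(IW)-W$ is constant, and hence that $W^h-IW$ is constant. So at every state $g^h$ minimizes

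$$k'^2+\beta I(k^2)(k')+\beta D\omega(k').$$

At $\bar k$ this expression is at most $2\bar k^2+\beta Du^2/24<\beta Du^2/6$. For $k'\le\bar k-u$ it is at least $\beta Du^2/6$. Therefore $g^h>\bar k-u\ge u(\sqrt D/6-2)\ge u\sqrt D/12$, which proves the result.

The computed economy accumulates capital in order to reach the region where its shocks are rounded more finely. Here the divergence comes from $D_{22}W$. The last example shows that it can occur with $\|D^2W\|$ bounded.

**Example 3.** *Transitory Shocks.* Let $K=[-1,1]$, and let $Z\subset R^2$ be an equilateral triangle centered at the origin with circumradius one. Let $\Omega=K\times K\times Z$, $z'=-z/2$ and

$$v=v^0(k,k')-|z|^2,\qquad v^0(k,k')=-k^2-(k'-k)^2.$$

Then $W=-Pk^2-|z|^2/(1-\beta/4)$ with $1<P<2$, and $g=ak$ with $a=1/(1+\beta P)$. For $\beta\ge1/2$ we have $1/3<a<2/3$, $\kappa=4$, $H=0$, $\delta=1/3$ and $\|D^2W\|\le4$. On product grids the policy error is at most $12h_k$.

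PROPOSITION 4.3: *In Example 3, for every $\beta\ge255/256$ there are triangulations of arbitrarily small mesh size for which*

$$\|g^h-g\|\ge\frac h{16\sqrt{1-\beta}}.$$

PROOF: Let $u=1/n$, with $n\equiv1\pmod3$ so large that $u\le1/216$ and $r:=u/(4\sqrt{1-\beta})\le1/6$. Note that $r\ge4u$. Let $\bar k$ be the multiple of $u$ in $[a-r,a-r+u)$.

Cut $Z$ into $n^2$ congruent triangles. One of them, $\Delta$, is centered at the origin and has vertices $z^1,z^2,z^3$ of norm $u$. Cut $K$ at the multiples of $u$. In the slabs with $k\le\bar k$, also divide $\Delta$ into three triangles at its center.

Divide every prism into three tetrahedra by the staircase rule, for one fixed ordering of the vertices in $Z$. Finally, split the tetrahedron just above the face $\{\bar k\}\times\Delta$ at the point $(\bar k,0)$, and split the one just below $\{1\}\times\Delta$ at $(1,0)$. This is a conforming triangulation with $h=2u$.

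Let $w=-Pk^2$ and $w^h$ be the exact and computed value functions of the deterministic model $v^0$ on the grid $u\mathbb Z$. The interpolation error of $w$ lies between $0$ and $u^2/2$, so

$$w-\frac{u^2}{2(1-\beta)}\le w^h\le w.$$

Each tetrahedron lies in one slab. Hence the capital coordinate of every lottery follows one-dimensional linear interpolation.

The point $-z^i/2$ is the midpoint of a side of $\Delta$. So once the shock is at a vertex of $\Delta$, it stays among these vertices whatever the planner does. This gives $W^h(k,z^i)=w^h(k)-u^2/(1-\beta)$ at those nodes. Consequently

$$W^h(k',0)=w^h(k')-\frac{u^2}{1-\beta}\qquad\text{for }\bar k+u\le k'\le1-u.$$

For $k'\le\bar k$, in contrast, the axis $z=0$ is a union of edges. By Theorem 3.3, the computed policy of the model $v^0$ maps $[-\bar k,\bar k]$ into itself, since $\frac23\bar k+12u\le\bar k$. Following that policy keeps the shock at zero. Thus $W^h(\bar k,0)\ge w^h(\bar k)$.

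At the node $(1,0)$ the planner maximizes $F(k')=v^0(1,k')+\beta W^h(k',0)$. We have $v^0(1,k')+\beta w(k')=w(1)-(1+\beta P)(k'-a)^2$. So for $\bar k+u\le k'\le1-u$,

$$F(\bar k)\ge w(1)-3r^2-\frac{\beta u^2}{2(1-\beta)}>w(1)-\frac{\beta u^2}{1-\beta}\ge F(k').$$

The maximizer is therefore below $\bar k+u$ or above $1-u$. In either case its distance from $a$ is at least $r-2u\ge r/2=h/(16\sqrt{1-\beta})$. The result is proved.

## 5. Concluding Remarks

The bound (1.1) charges the policy for all future interpolation errors. In smooth, strongly concave models with interior choices, only the errors that the current decision can influence matter. On a mesh that respects exogeneity, two plans can be merged in about $\sqrt\kappa$ periods, after which their errors coincide. On other meshes an investment decision can change the law of the rounded shock for a very long time. Adaptive methods [e.g., Grüne and Semmler (2004)] can rule out this effect by refining the capital and shock grids separately, so that the rule remains a product.

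Our results concern the exact fixed point of the scheme, with exact maximization and integration, and they exclude binding constraints. Sharpness has been established for deterministic models with two capital goods. We have not determined the best dependence on $H$, or whether the power $\sqrt\kappa$ in Theorem 3.3 can be lowered.

## 6. Appendix

PROOF OF LEMMA 3.1: Since $Z$ is convex, it suffices to compare shocks with $C|z_0-\bar z_0|\le\delta$. Let $(k_t,z_t)$ and $(\bar k_t,\bar z_t)$ be the optimal paths from $(k_0,z_0)$ and $(k_0,\bar z_0)$, driven by the same innovations. By Assumption 3, $(\bar k_t,\bar k_{t+1})\in\Omega_{z_t}$. Put $u_t=k_t-\bar k_t$, $\eta=CG|z_0-\bar z_0|$ and

$$(\xi_t,\xi_t')=Dv_{z_t}(k_t,k_{t+1})-Dv_{z_t}(\bar k_t,\bar k_{t+1}).$$

Then $(\xi_t,\xi'_t)=-A_t(u_t,u_{t+1})$, where $A_t$ is an average of the matrices $-D^2v_{z_t}$. The quadratic form of $A_t$ at $(u_t,u_{t+1})$ is at least $\alpha|u_{t+1}|^2$. By the Cauchy-Schwarz inequality for $A_t$, whose first diagonal block has norm at most $L$, it is also at least $|\xi_t|^2/L$. Hence

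$$\frac\alpha2|u_{t+1}|^2+\frac1{2L}|\xi_t|^2\le-\xi_t\cdot u_t-\xi'_t\cdot u_{t+1}. \tag{6.1}$$

Subtracting the Euler equations (2.2) for the two paths gives $|\xi_t'+\beta E_t\xi_{t+1}|\le2\eta$.

Let $q=1-1/(2\sqrt\kappa)\ge1/2$. Multiply (6.1) by $(\beta q)^t$, take expectations and sum. As $u_0=0$, the right side becomes

$$-E\sum_{t\ge0}(\beta q)^t(\xi'_t+\beta q\,\xi_{t+1})\cdot u_{t+1}\le E\sum_{t\ge0}(\beta q)^t\big(2\eta+\beta(1-q)|\xi_{t+1}|\big)|u_{t+1}|.$$

Each summand satisfies

$$\big(2\eta+\beta(1-q)|\xi_{t+1}|\big)|u_{t+1}|\le\frac\alpha2|u_{t+1}|^2+\frac{4\eta^2}\alpha+\frac{\beta^2(1-q)^2}\alpha|\xi_{t+1}|^2,$$

and $\beta^2(1-q)^2/\alpha=\beta^2/(4L)\le\beta q/(2L)$. After cancelling the terms in $u_{t+1}$ and $\xi_{t+1}$, we are left with

$$\frac{|\xi_0|^2}{2L}\le\frac{4\eta^2}{\alpha(1-q)}=\frac{8\sqrt\kappa\,\eta^2}\alpha.$$

Therefore $|p(k_0,z_0)-p(k_0,\bar z_0)|\le|\xi_0|+\eta\le5\kappa^{3/4}\eta$. This completes the proof of the lemma.
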